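\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Sq}{\mathrm{Sq}}
\newcommand{\Surj}{\mathrm{Surj}}

\title{The Minimum Width of ReLU Networks:\\ A View from the Double Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep network is a universal approximator only if it is wide enough. Lu et al.\ proved that width $n+4$ suffices for ReLU networks with $n$ inputs and one output, in $L^1$ distance, and the exact $L^1$ threshold has since been found. For uniform approximation with $m$ outputs, Hanin and Sellke proved that width $n+m$ suffices. In the range $2\le m\le n$ this was known to be optimal only for $n\in\{2,3,4,7,8\}$. We show that the minimum width is \emph{exactly} $n+m$ whenever $n$ is divisible by a power of two that is at least $m$. For every fixed $m$ this settles a set of input dimensions of positive density, and for $n=m=2^i$ it gives the value $2n$. We also prove that the minimum width is $n+2$ for $m=2$ and every $n$, and that it exceeds $n+m/2$ whenever $m\le 2n$. The previous general lower bound was $\max\{n,m\}+1$. The main proof replaces the projective spaces of earlier work by manifolds built from configurations of points in the plane, and realizes these manifolds inside the double point set of a target function.
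\end{abstract}

\section{Introduction}

Which functions a neural network can approximate depends on its architecture. With one hidden layer and unlimited width, every continuous function on a compact set can be approximated [6]. Lu, Pu, Wang, Hu and Wang [15] studied bounded width and unlimited depth. Their main theorem says that ReLU networks of width $n+4$ are dense in $L^1(\R^n)$, and they showed that width $n$ is not enough.

That theorem can be strengthened by lowering the width, by allowing several outputs, and by controlling the error at every point. The first two directions are closed in $L^1$: with $m$ outputs the threshold is $\max\{n+1,m\}$ [17]. When all three are combined, width $n+m$ suffices [8], but for most pairs $(n,m)$ the best lower bound has been $\max\{n,m\}+1$. The construction in [8] keeps a copy of the input next to a running estimate of the output. This leads to the following question:

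\emph{Does a uniform approximator need room for its whole input and its whole output at the same time?}

Chu and Weinkove [4] recently proved that it does if $m\le n$ and the projective space $\RP^{n-1}$ immerses in $\R^n$. Such an immersion exists only for $n=2,3,4,7,8$. In this paper we give a positive answer in infinitely many input dimensions for every output dimension.

We make two contributions.
\begin{itemize}
\item We prove a sharp universal approximation theorem. If $n$ is divisible by a power of two that is at least $m$, then uniform approximation is possible at width $n+m$ and impossible at width $n+m-1$. This covers all $m\le n$ when $n$ is a power of two. The impossibility is the new part.
\item We prove lower bounds that need no divisibility. In particular, width $n+\lfloor m/2\rfloor+1$ is necessary for all $m\le 2n$. This determines the minimum width for two outputs in every input dimension.
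\end{itemize}
We do not determine the minimum width for every pair $(n,m)$.

\subsection{Related Work}

After [15], the $L^p$ upper bound was improved by Kidger and Lyons [13]. The exact threshold was found by Park et al.\ [17] on $\R^n$ and by Kim et al.\ [14] on a cube.

For the uniform norm, Hanin and Sellke [8] placed the minimum width between $n+1$ and $n+m$. Park et al.\ [17] obtained the value $3$ for $(n,m)=(1,2)$. Kim et al.\ [14] and Rochau et al.\ [19] gave the lower bound $\max\{n,m\}+1$ for $m\le 2n$. Hwang [10] related the problem to approximation by embeddings, proved the upper bound $\max\{2n+1,m\}+1$ for ReLU, and obtained the value $4$ for $(2,2)$. In [11] he used projective spaces and the Borsuk--Ulam theorem for approximation in $W^{1,\infty}$, including the pairs $(8,8)$ and $(16,8)$. Those lower bounds need control of derivatives. The closest work to ours is [4], described above. Our Lemma 1 extends its parity argument from spheres to other manifolds, and it uses the observation of Johnson [12] that narrow networks are limits of projections of injective maps.

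Several ideas come from topology. The double point obstruction to approximation by embeddings is classical; see Akhmetiev and Melikhov [1], who also realize prescribed double point manifolds when $2m\ge 3(n+1)$. We need $m\le n$, where multiple points cannot be removed by general position. Our manifolds are obtained from theorems of Brown and Gitler [2] and Brown and Peterson [3], in the geometric form of braid orientations (see Cohen [5]). This use of them is modelled on Mahowald's construction of the stable homotopy classes $\eta_j$ [16][9], and the case $p=1$ of Lemma 2 should be viewed as a geometric version of that construction. We also use holonomic approximation [7].

Section 2 fixes notation. Section 3 states the main theorem and outlines its proof. Section 4 treats arbitrary dimensions, and Section 5 concludes. Complete proofs are in the Appendix.

\section{Preliminaries}

A fully-connected ReLU network with $n$ inputs and $m$ outputs represents a function
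\begin{equation}
F=A_h\circ\sigma\circ A_{h-1}\circ\cdots\circ\sigma\circ A_1\colon\R^n\to\R^m,
\end{equation}
where the $A_i$ are affine and $\sigma$ applies $\ReLU(t)=\max(t,0)$ to each coordinate. Its width is the largest number of nodes in a hidden layer. Its depth $h$ is unrestricted.

We write $w(n,m)$ for the least width at which such networks approximate every continuous $f\colon\R^n\to\R^m$ uniformly on every compact set. Outputs can be discarded, so $w(n,m)$ is nondecreasing in $m$.

Manifolds are smooth and need not be connected. Homology and cohomology have coefficients in $\mathbb{Z}/2$, and $w_i(\xi)$ denotes a Stiefel--Whitney class of a vector bundle $\xi$. Let $K$ be a closed $k$-manifold with a smooth free involution $\tau$, and let $\lambda$ be the line bundle associated with the double cover $K\to K/\tau$. We call $K$ \emph{essential} if
\begin{equation}
\langle w_1(\lambda)^k,[K/\tau]\rangle=1 .
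\end{equation}
Equivalently, a smooth map $s\colon K\to\R^k$ that satisfies $s\circ\tau=-s$ and is transverse to $0$ vanishes on an odd number of orbits. The sphere $S^k$ with the antipodal map is essential.

A \emph{$k$-witness} for a smooth function $f\colon\R^n\to\R^m$ is a continuous map $J\colon K\to\R^n$ from an essential $k$-manifold such that, for every $x\in K$,
\begin{equation}\label{witness}
J(x)\ne J(\tau x),\qquad f(J(x))=f(J(\tau x)),\qquad
\operatorname{im}df_{J(x)}+\operatorname{im}df_{J(\tau x)}=\R^m .
\end{equation}
Thus a witness is a family of transverse double points of $f$. It remains a witness if we delete output coordinates of $f$, or multiply $f$ by a cutoff function equal to $1$ near $J(K)$.

\section{Width-$(n+m)$ ReLU Networks as Minimal Universal Approximators}

Our main result is the following.

\begin{theorem}[Sharp Universal Approximation Theorem for Width-Bounded ReLU Networks]
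Let $n,m\ge1$.

\emph{(a)} For every Lebesgue-integrable $f\colon\R^n\to\R^m$ and every $\epsilon>0$, there is a ReLU network $F$ of width at most $n+m$ with $\int_{\R^n}|f-F|\,\mathrm{d}x<\epsilon$. If $f$ is also continuous and tends to $0$ at infinity, then $F$ can be chosen to satisfy $\sup_{\R^n}|f-F|<\epsilon$ as well.

\emph{(b)} Suppose that $n$ is divisible by a power of two $M\ge m$. Then there are a smooth compactly supported $f\colon\R^n\to\R^m$, a cube $Q$ and $\epsilon^*>0$ such that every ReLU network $F$ of width at most $n+m-1$ satisfies
\begin{equation}
\sup_{x\in Q}|f(x)-F(x)|\ge\epsilon^* .
\end{equation}
Consequently $w(n,m)=n+m$ for these $n$ and $m$.
\end{theorem}

Part (a) contains the main theorem of [15]. It is a short adaptation of [8], included to state both sides of the threshold in one setting. Part (b) is new. Like all our lower bounds, it holds for every continuous nondecreasing activation function.

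We describe the idea of part (b) informally. It is enough to treat $m=M$. There are four steps.

1) A network of width $m+k$ is close to the first $m$ coordinates of an injective map into $\R^{m+k}$. If the target has a $k$-witness, the other $k$ coordinates cannot separate all its double points. So we look for an $(n-1)$-witness.

2) A sphere would serve if there were a division algebra of dimension $M$. In its place we use the algebra of complex functions on a set of $M/2$ points in the plane. This algebra has zero divisors, and we avoid them by imposing $M/2-1$ equations. We recover the lost dimensions by letting the set of points move. The result is an essential hypersurface $K$ in an $n$-manifold $U$.

3) We immerse $U$ in $\R^n$ by a map $j$ and try to solve $f(j(x))=f(j(\tau x))$ on $K$. Self-intersections of $j(K)$ couple these equations. For generic $j$, however, each coupled system is a tree of bounded size. This lets us construct a submersion $f$ by induction on the size of the tree.

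4) When $n>M$, there is an obstruction to step 3 along a small subset of $K$. Near its image we make $f$ linear, and we solve the remaining equations by moving the points $j(x)$.

\section{Input Dimension vs.\ Output Dimension}

In $L^1$ distance the two dimensions do not add: a network of width $n+1$ already handles $n+1$ outputs [17]. Theorem 1 shows that they can add in the uniform norm. We now ask how much of this remains without divisibility. The first result shows that at most the remainder is lost.

\begin{theorem}
Let $M$ be a power of two with $2\le M\le n$, and let $e$ be the remainder of $n$ modulo $M$. For every $m\ge1$,
\begin{equation}
w(n,m)\ge n+\min\{M,\ m-e\}.
\end{equation}
\end{theorem}

The second result shows that outputs cost at least half a node each, in every input dimension. Its proof uses a sphere as the witness and an explicit cubic polynomial as the target.

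\begin{theorem}
For all $n\ge1$ and $1\le m\le 2n$,
\begin{equation}
w(n,m)\ge n+\lfloor m/2\rfloor+1 .
\end{equation}
In particular $w(n,2)=n+2$ for every $n$.
\end{theorem}

Table 1 compares these bounds with the earlier general ones.

\begin{table}[h]
\caption{Bounds on the minimum width $w(n,m)$.}
\centering
\begin{tabular}{ccccc}
\toprule
$n$ & $m$ & earlier lower bound & this paper & upper bound [8]\\
\midrule
5 & 2 & 6 & 7 & 7\\
16 & 16 & 17 & 32 & 32\\
784 & 10 & 785 & 794 & 794\\
1000 & 1000 & 1001 & 1512 & 2000\\
1024 & 1024 & 1025 & 2048 & 2048\\
3072 & 1000 & 3073 & 4072 & 4072\\
\bottomrule
\end{tabular}
\end{table}

Chu and Weinkove [4] expect $w(n,m)=n+m$ to fail for some $m\le n$. We do not decide this, but any such pair has $m\ge3$ and violates the hypothesis of Theorem 1(b). On the diagonal our results give
\[
\limsup_{n\to\infty}\frac{w(n,n)}{n}=2,\qquad \liminf_{n\to\infty}\frac{w(n,n)}{n}\ge\frac32 .
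\]
We leave the value of the lower limit as an open problem.

\section{Conclusion}

We have shown that width $n+m$ is the exact threshold for uniform approximation on an arithmetic progression of input dimensions $n$, for every output dimension $m$. For all $m\le2n$, the width needed beyond $n$ lies between $m/2$ and $m$. Both results come from families of double points that survive every small perturbation of the target. Closing the remaining gap calls for a better understanding of which families can occur.

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

[1] P. M. Akhmetiev and S. A. Melikhov. Projected and near-projected embeddings. arXiv:1711.03520.

[2] E. H. Brown, Jr.\ and S. Gitler. A spectrum whose cohomology is a certain cyclic module over the Steenrod algebra. Topology, 12:283--295, 1973.

[3] E. H. Brown, Jr.\ and F. P. Peterson. On the stable decomposition of $\Omega^2S^{r+2}$. Trans.\ Amer.\ Math.\ Soc., 243:287--298, 1978.

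[4] B. Chu and B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

[5] F. R. Cohen. Braid orientations and bundles with flat connections. Invent.\ Math., 46:99--110, 1978.

[6] G. Cybenko. Approximation by superpositions of a sigmoidal function. Math.\ Control Signals Systems, 2:303--314, 1989.

[7] Y. Eliashberg and N. Mishachev. Introduction to the $h$-Principle. Amer.\ Math.\ Soc., 2002. See also their Holonomic approximation and Gromov's $h$-principle, arXiv:math/0101196, Section 1.2.

[8] B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

[9] D. J. Hunter and N. J. Kuhn. Mahowaldean families of elements in stable homotopy groups revisited. Math.\ Proc.\ Cambridge Philos.\ Soc., 127, 1999.

[10] G. Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. NeurIPS 2025. arXiv:2308.15873.

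[11] G. Hwang. Optimal minimum width for the universal approximation of continuously differentiable functions by deep narrow MLPs. NeurIPS 2025.

[12] J. Johnson. Deep, skinny neural networks are not universal approximators. ICLR 2019.

[13] P. Kidger and T. Lyons. Universal approximation with deep narrow networks. COLT 2020.

[14] N. Kim, C. Min and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. ICLR 2024.

[15] Z. Lu, H. Pu, F. Wang, Z. Hu and L. Wang. The expressive power of neural networks: a view from the width. NIPS 2017. arXiv:1709.02540.

[16] M. Mahowald. A new infinite family in ${}_2\pi_*^s$. Topology, 16:249--256, 1977.

[17] S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. ICLR 2021.

[18] A. Phillips. Submersions of open manifolds. Topology, 6:171--206, 1967.

[19] D. Rochau, R. Chan and H. Gottschalk. New advances in universal approximation with neural networks of minimal width. arXiv:2411.08735, 2024.
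\par}

\newpage
\appendix
\section{Appendix}

Besides textbook facts about transversality, bordism and characteristic classes, we use the following four results.

\medskip\noindent\textbf{Fact A} (Hanin--Sellke [8]). A \emph{max-min string} is a function obtained from an affine map $\R^n\to\R^m$ by finitely many operations $g\mapsto\max(g,\ell)$ or $g\mapsto\min(g,\ell)$, taken coordinatewise, with $\ell$ affine. Every continuous map from a compact subset of $\R^n$ to $\R^m$ is a uniform limit of max-min strings.

\medskip\noindent\textbf{Fact B} (Brown--Gitler [2], Brown--Peterson [3]). Let $\mathcal B_N$ be the manifold of $N$-element subsets of $\C$, and let $\xi$ be the vector bundle whose fibre at $c\in\mathcal B_N$ is the space $\R^c$ of real functions on $c$. For any CW complex $X$, every class in $H_N(X)$ is the image of the fundamental class of a closed $N$-manifold $Y$ that admits a map $c\colon Y\to\mathcal B_N$ with $TY\oplus c^*\xi$ stably trivial.

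This is the Pontryagin--Thom translation of two statements. By [3], the Thom spectrum of $\xi$, with Thom class in degree $0$, is $2$-equivalent to the Brown--Gitler spectrum $B(\lfloor N/2\rfloor)$. By [2], the map $B(k)_q(X)\to H_q(X)$ induced by the nonzero class in $H^0(B(k))$ is onto for $q\le2k+1$.

\medskip\noindent\textbf{Fact C} (Phillips [18]). If an $n$-manifold $U$ has no closed component, then every fibrewise isomorphism $TU\to\R^n$ is homotopic, through fibrewise isomorphisms, to the differential of a local diffeomorphism $U\to\R^n$.

\medskip\noindent\textbf{Fact D} (relative holonomic approximation [7, Section 3.1]). Let $V\subset\R^n$ be open, $\Sigma\subset V$ a compact polyhedron of positive codimension, and $\Sigma_0\subset\Sigma$ a subpolyhedron. Let $g\colon V\to\R^m$ and $\Phi\colon V\to\mathrm{Hom}(\R^n,\R^m)$ be smooth, with $dg=\Phi$ near $\Sigma_0$. Then there are an arbitrarily $C^0$-small diffeotopy $\psi_t$ of $V$, starting at the identity and fixed near $\Sigma_0$, and a smooth map $\tilde h$ defined near $\psi_1(\Sigma)$, such that $\tilde h=g$ near $\Sigma_0$ and $(\tilde h,d\tilde h)$ is arbitrarily uniformly close to $(g,\Phi)$.

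\subsection{Proof of Theorem 1}

\subsubsection*{The upper bound}

By density, or by a cutoff when both norms are involved, we may assume that $f$ is continuous and supported in $[-R+1,R-1]^n$. Put $Q=[-R,R]^n$ and $b=\sup|f|$. By Fact A there is a max-min string within $\eta$ of $f$ on $Q$. In each output coordinate, take its minimum with the $2n$ functions $b(R\pm x_i)$, and then its maximum with the $2n$ functions $-b(R\pm x_i)$. Since $|f|\le b(R\pm x_i)$ on $Q$, the error does not increase. The new string $g$ vanishes on $\partial Q$.

Two layers of width $n$ compute $x_i\mapsto R-\ReLU(2R-\ReLU(x_i+R))$. This map fixes $Q$ and sends its complement to $\partial Q$. Each operation of the string then takes one layer of width $n+m$. Indeed, $n$ nodes carry the nonnegative numbers $x_i+R$, and $m$ nodes implement $\max(y,\ell)=\ell+\ReLU(y-\ell)$ or $\min(y,\ell)=\ell-\ReLU(\ell-y)$.

The network equals $g$ on $Q$ and $0$ elsewhere. Its uniform error is at most $\eta$ and its $L^1$ error is at most $(2R)^n\eta$. This proves (a), and hence $w(n,m)\le n+m$.

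\subsubsection*{Witnesses force width}

\begin{lemma}
Suppose that $f\colon\R^n\to\R^m$ has a $k$-witness and that $m+k\ge n$. Then there are a cube $Q$ and $\epsilon^*>0$ such that $\sup_Q|f-F|\ge\epsilon^*$ for every network $F$ of width at most $m+k$. In particular $w(n,m)\ge m+k+1$.
\end{lemma}

\begin{proof}
Write $a_x=df_{J(x)}$. By \eqref{witness}, the matrix $S_x=a_xa_x^{\top}+a_{\tau x}a_{\tau x}^{\top}$ is invertible, and $S_{\tau x}=S_x$. For $v\in\R^m$ put $X(x,v)=J(x)+a_x^{\top}S_x^{-1}v$. Taylor's formula gives, uniformly in $x$,
\[
f(X(x,v))-f(X(\tau x,-v))=v+O(|v|^2).
\]
Choose $\rho>0$ so that, on the ball $D=\{|v|\le\rho\}$, the error term is at most $\rho/4$ and $X(x,v)\ne X(\tau x,-v)$. Let $Q$ contain $X(K\times D)$, and let $\epsilon^*=\rho/4$.

Suppose that $F$ has width at most $m+k$ and $\sup_Q|f-F|<\epsilon^*$. Pad the input and all the affine maps of $F$ with zeros, so that every layer acts on $\R^{m+k}$. Add $t$ times the identity to each affine map and to the activation. For all small $t>0$ each of these maps is injective, and as $t\to0$ their composition tends to $(F,0)$ uniformly on $Q$. So there is a continuous injective map $G=(G_1,G_2)\colon\R^n\to\R^m\times\R^k$ with $\sup_Q|G_1-f|<\rho/4$.

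The map
\[
\Delta(x,v)=G(X(x,v))-G(X(\tau x,-v))
\]
has no zero on $K\times D$, and its $\R^m$-component is within $3\rho/4$ of $v$. Let $s\colon K\to\R^k$ be smooth and transverse to $0$, with $s\circ\tau=-s$, and put $\Delta_0(x,v)=(v,s(x))$.

Both maps change sign under the free involution $(x,v)\mapsto(\tau x,-v)$. They are therefore sections of one bundle of rank $m+k$ over the quotient of $K\times D$, a compact manifold of dimension $m+k$. The linear homotopy between them has no zero on the boundary $|v|=\rho$, so they have the same mod $2$ intersection number with the zero section. This number is $0$ for $\Delta$. It is $1$ for $\Delta_0$ because $K$ is essential, which is a contradiction.
\end{proof}

In Lemmas 2--6 we fix a power of two $M=2N\ge2$ and a multiple $n=pM$. We write $P\colon\R^n\to\R^M$ for the projection onto the first $M$ coordinates, and $\Surj$ for the open set of surjective linear maps $\R^n\to\R^M$.

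\subsubsection*{An essential hypersurface}

\begin{lemma}
There are an $n$-manifold $U$ with a free involution $\tau$, an invariant essential closed hypersurface $K\subset U$, a local diffeomorphism $j\colon U\to\R^n$, and a smooth fibrewise linear surjection $\varphi\colon TU\to\R^M$ with $\varphi\circ d\tau=\varphi$. If $p=1$, then $dj$ is homotopic to $\varphi$ through fibrewise isomorphisms.
\end{lemma}

\begin{proof}
\emph{The parameter space.} Apply Fact B to the generator of $H_N(\RP^\infty)$. We get a closed $N$-manifold $Y$, a class $\mu\in H^1(Y)$ with $\langle\mu^N,[Y]\rangle=1$, and a map $c\colon Y\to\mathcal B_N$, which we may take to be smooth. We write $\xi$ also for its pullbacks. Since $TY\oplus\xi$ is stably trivial, the total Stiefel--Whitney class of $\xi$ is the normal class $\bar w$ of $Y$.

Wu's formula gives $\langle\bar w\,\mu,[Y]\rangle=\langle\Sq^{-1}\mu,[Y]\rangle$, where $\Sq$ is the total Steenrod square. We have $\Sq^{-1}\mu=\mu+\mu^2+\mu^4+\cdots$, and $N$ is a power of two. If $L\subset Y$ is a closed hypersurface dual to $\mu$, it follows that
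\begin{equation}\label{wu}
\langle w_{N-1}(\xi),[L]\rangle=\langle w_{N-1}(\xi)\mu,[Y]\rangle=\langle\mu^N,[Y]\rangle=1 .
\end{equation}

Evaluation of complex polynomials of degree less than $N$ is an isomorphism $\C^N\to\C^{c(y)}$ for every $y$. Hence $\xi\oplus\xi=\xi\otimes\C$ is trivial, and $TY$ is stably isomorphic to $\xi$.

\emph{The manifolds.} Identify $\R^n$ with the space of $\C^p$-valued polynomials $u$ of degree less than $N$. The values of $u$ at the points of $c(y)$ can be prescribed freely, and they determine $u$. Let $Y_0$ be an open tubular neighborhood of $L$, and define
\[
U=\{(y,u)\in Y_0\times\R^n:\ |u(\zeta)|=1\text{ for all }\zeta\in c(y)\},\qquad \tau(y,u)=(y,-u).
\]
This is a bundle over $Y_0$ with fibre $(S^{2p-1})^N$, so its dimension is $2pN=n$. Let $K$ be the part over $L$. Then $U$ deformation retracts equivariantly onto $K$, and it has no closed component.

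\emph{$K$ is essential.} Let $\xi'$ be the quotient of $\xi$ by the constant functions. It has rank $N-1$ and the same Stiefel--Whitney classes as $\xi$. The function $\zeta\mapsto|u(\zeta)|^2/\|u\|^2$ defines a section of $\xi'$ over $L\times\RP^{n-1}$. Its zero set is $K/\tau$, and $\lambda$ is the restriction of the tautological line bundle. The section is transverse to zero, since at a zero the values $u(\zeta)$ are nonzero and vary independently. By \eqref{wu},
\[
\langle w_1(\lambda)^{n-1},[K/\tau]\rangle=\langle w_{N-1}(\xi)\,w_1(\lambda)^{n-1},[L\times\RP^{n-1}]\rangle=1 .
\]

\emph{The tangent bundle.} The manifold $Y_0\times\big((\R^n\setminus0)/\pm\big)$ has tangent bundle $TY\oplus n\lambda$. In it, $U/\tau$ is the transverse zero set of the section $\zeta\mapsto|u(\zeta)|^2-1$ of $\xi$. Thus
\[
T(U/\tau)\oplus\xi\cong TY\oplus n\lambda ,
\]
and $T(U/\tau)$ is stably isomorphic to $n\lambda$. Both bundles have rank $n$, and the base has the homotopy type of an $(n-1)$-dimensional complex. So they are isomorphic. In particular $TU$ is trivial.

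The bundle $n\lambda$ consists of triples $(y,u,v)\in U\times\R^n$ modulo $(y,u,v)\sim(y,-u,-v)$. The formula
\[
(y,u,v)\longmapsto\Big(\sum_{l=1}^p v_l(\zeta)\overline{u_l(\zeta)}\Big)_{\zeta\in c(y)}\in\C^{c(y)}\cong\C^N=\R^M
\]
respects this relation. It is onto on each fibre, because no $u(\zeta)$ vanishes. Its pullback to $TU$ is the required $\varphi$. Finally, Fact C applied to a trivialization of $TU$ gives $j$. When $p=1$, we take $\varphi$ as that trivialization.
\end{proof}

\subsubsection*{General position}

Define a graph $\mathcal G$ with vertex set $C=j(K)$ and one edge for each orbit $\{x,\tau x\}\subset K$, joining $j(x)$ to $j(\tau x)$. The set $C$ is compact and nowhere dense in $\R^n$.

\begin{lemma}
After shrinking $U$ around $K$ and perturbing $j$, the following hold.

\emph{(i)} $\mathcal G$ is a forest, with no loops or multiple edges, and its paths have at most $n$ edges.

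\emph{(ii)} There are a compact set $Z\subset K$ and a continuous family of linear maps $\Psi(x,t)\colon T_xU\to\R^M$, $(x,t)\in K\times[0,1]$, such that $\Psi(x,0)=P\,dj_x$, $\Psi(x,1)=\varphi_x$, and $\Psi(x,t)$ is onto whenever $x\notin Z$. No tree of $\mathcal G$ contains two distinct points of $j(Z)$.
\end{lemma}

\begin{proof}
Let $\Omega$ be a finite-dimensional space of smooth functions on $U$ that can take arbitrary values at any $2n+2$ distinct points. For example, embed $U$ in a Euclidean space and take the polynomials of degree at most $2n+1$. Shrink $U$ to a relatively compact invariant neighborhood of $K$. For small $\omega\in\Omega^n$, the map $j+\omega$ is a local diffeomorphism whose differential is homotopic to $dj$.

(i) A walk with $\ell\le n+1$ distinct edges is a sequence $x_1,\dots,x_\ell\in K$ of points in distinct orbits with $(j+\omega)(\tau x_i)=(j+\omega)(x_{i+1})$. The $2\ell$ points $x_i,\tau x_i$ are distinct, so these are independent affine conditions on $\omega$. A closed walk imposes $\ell n$ conditions and has $\ell(n-1)$ parameters. A walk with $n+1$ edges imposes $n^2$ conditions and has $n^2-1$ parameters. In both cases the solutions $(x_1,\dots,x_\ell,\omega)$ form a manifold of dimension less than $\dim\Omega^n$. Hence almost every $\omega$ admits neither kind of walk. Replace $j$ by $j+\omega$ for such a small $\omega$.

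(ii) If $p=1$, take $Z=\emptyset$ and use Lemma 2. Let $p\ge2$, so that $n\ge2M$. For an $M\times n$ matrix $E$ with entries in $\Omega$, define on $U\times[0,1]$
\[
\Psi(x,t)=(1-t)P\,dj_x+t\varphi_x+t(1-t)E(x)\,dj_x .
\]
Let $Z$ be the compact set of those $x\in K$ for which some $\Psi(x,t)$ is not onto. Any such $t$ lies in $(0,1)$.

If $j(x)$ and $j(x')$ are distinct vertices of one tree, then $x'$ is obtained from $x$ by composing $\tau$, $j$ and local inverses of $j$. All such pairs therefore lie on countably many graphs $x'=\theta(x)$, where $\theta$ is a smooth map from an open subset of $K$ to $U$ with $\theta(x)\neq x$.

Fix $\theta$. For $t,t'\in(0,1)$, the pair $(\Psi(x,t),\Psi(\theta(x),t'))$ depends submersively on $E$. Pairs of non-surjective maps form a finite union of submanifolds of codimension at least $2(n-M+1)\ge n+2$. The parameters $(x,t,t')$ have dimension $n+1$. So for almost every $E$ no such pair occurs, for any $\theta$.
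\end{proof}

For $x\in K$, let $\gamma_x$ be the germ at $j(x)$ of $j\circ\tau\circ j^{-1}$, where the local inverse sends $j(x)$ to $x$. Then $\gamma_{\tau x}=\gamma_x^{-1}$.

We record a compactness property. A path is a sequence $x_1,\dots,x_\ell$ with $j(x_{i+1})=j(\tau x_i)$ and $x_{i+1}\ne\tau x_i$. Since $j$ is locally injective and $K$ is compact, distinct points of $K$ with the same image are uniformly separated. So vertex degrees are bounded, and a limit of paths is a path. In a forest, the ends of a path of positive length are distinct. This gives:

\begin{itemize}
\item[($*$)] The trees have bounded size. If $a_\nu\to a$ in $C$, then along a subsequence the trees of the $a_\nu$ have one combinatorial type and converge, edge by edge, to an isomorphic subtree of the tree of $a$. In particular, lying in the same tree is a closed equivalence relation on $C$.
\end{itemize}

The same holds for the subforest with vertex set $C$ whose edges come from a compact invariant subset of $K$.

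\subsubsection*{Submersions that respect a forest}

Below, ``near'' a set means on some neighborhood of it in $\R^n$. If two smooth maps are defined near two compact sets and agree near their intersection, then they combine to a smooth map near the union. The next lemma is a standard consequence of Fact D.

\begin{lemma}
Let $A\subset S\subset\R^n$ be compact, with $S$ nowhere dense. Let $g\colon S\to\R^M$ and $\Phi\colon S\to\Surj$ be continuous, and let $\delta>0$. Let $f$ be smooth near $A$, with $df=\Phi$ and $|f-g|<\delta$ on $A$. Then there is a submersion $h$ near $S$ such that $h=f$ near $A$, $|h-g|<\delta$ on $S$, and $dh|_S$ is homotopic to $\Phi$ in $\Surj$ relative to $A$.
\end{lemma}

\begin{proof}
Extend and smooth $(g,\Phi)$, and interpolate with $(f,df)$ close to $A$. This gives a smooth pair $(g',\Phi')$ on a neighborhood $V$ of $S$, equal to $(f,df)$ near $A$. We can arrange that $\Phi'$ takes values in $\Surj$, that $|g'-g|<\delta$ on $S$, and that $\Phi'|_S$ is linearly homotopic to $\Phi$ in $\Surj$.

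Triangulate $\R^n$ finely. Let $W$ and $W_0$ be the unions of the closed $n$-simplices that meet $S$ and $A$ respectively. Then $W\subset V$, and $(g',\Phi')=(f,df)$ near $W_0$. Apply Fact D to $(g',\Phi')$ and the $(n-1)$-skeleta of $W$ and $W_0$, obtaining $\psi_t$ and a submersion $\tilde h$.

Each $n$-simplex of $W$ not in $W_0$ has an interior point outside $S$. Push the complement of this point radially into a thin collar of the boundary, by an isotopy of embeddings fixed near the boundary. Let $S'$ be the part of $S$ in these simplices. Composing the pushes with $\psi_t$ gives an isotopy of embeddings $e_t$ of a neighborhood of $S'$ into $V$. It starts at the inclusion, is fixed near $S'\cap W_0$, and ends in the domain of $\tilde h$. It moves points by at most the mesh plus the size of $\psi_t$.

Put $h=\tilde h\circ e_1$ near $S'$ and $h=f$ near $S\cap W_0$. If the mesh and the errors in Fact D are small, then $|h-g|<\delta$ on $S$. On $S'$, the map $dh$ is linearly homotopic in $\Surj$ to $(\Phi'\circ e_1)\,de_1$, and $(\Phi'\circ e_t)\,de_t$ joins this to $\Phi'$. Both homotopies are stationary on $S'\cap W_0$, so they extend to $S$ by the constant homotopy.
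\end{proof}

\begin{lemma}
Let $K_0\subset K\setminus Z$ be compact and invariant. Let $B\subset\R^n$ be a compact set that contains at most one vertex of each tree of $\mathcal G$. Let $g\colon C\to\R^M$ be continuous, constant on each tree, and equal to $P$ on $B\cap C$. For every $\delta>0$ there is a submersion $f$ near $C$ such that

\emph{(1)} $|f-g|<\delta$ on $C$;

\emph{(2)} $f=P$ near $B\cap C$;

\emph{(3)} $f\circ\gamma_x=f$ as germs at $j(x)$, for every $x\in K_0$.
\end{lemma}

\begin{proof}
In this proof, trees are those of the subforest with edges from $K_0$. A subset of $C$ is \emph{saturated} if it is a union of vertex sets of trees. By ($*$), a compact saturated set has arbitrarily small compact saturated neighborhoods in $C$.

Form the compact metrizable space
\[
\Gamma=\big(C\sqcup(K_0\times[0,1])\big)\big/\big((x,0)\sim j(x),\ (x,1)\sim(\tau x,1)\big),
\]
in which every edge has become an arc. It carries a vector bundle $\mathcal T$, equal to $\R^n$ over $C$ and to $TU$ over $K_0\times[0,1]$, glued by $dj$ and $d\tau$. A \emph{formal solution} is a continuous fibrewise linear surjection $\Phi\colon\mathcal T\to\R^M$ that equals $P$ over $B\cap C$. One exists: take $P$ over $C$ and $\Psi$ over $K_0\times[0,1]$.

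For a compact saturated set $C'$, let $\Gamma(C')\subset\Gamma$ be the union of its trees. Suppose that a submersion $f$ near $C'$ satisfies (1)--(3) at the points of $C'$. It defines a surjection $Df\colon\mathcal T\to\R^M$ over $\Gamma(C')$, equal to $df$ at the vertices and to $d(f\circ j)_x$ on $\{x\}\times[0,1]$. Call $C'$ \emph{solved} if there is such an $f$ for which $Df$ extends to a formal solution $\Phi$. The empty set is solved, and we must show that $C$ is solved.

\emph{Step 1: a solved set has a solved neighborhood in $C$.} Conditions (1)--(3) are open conditions on points of $C$, $B\cap C$ and $K_0$ respectively. So they hold on a small compact saturated neighborhood of $C'$. On a neighborhood of $\Gamma(C')$ in $\Gamma$, the segment from $\Phi$ to $Df$ consists of surjections, and both ends equal $P$ over points of $B$. Interpolating with a cutoff function on $\Gamma$ gives a formal solution equal to $Df$ on a smaller neighborhood of $\Gamma(C')$. That neighborhood contains $\Gamma(C'')$ for some compact saturated neighborhood $C''$ of $C'$.

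\emph{Step 2: local structure.} Call a tree \emph{marked} if it meets $B$. The \emph{weight} of a vertex is the number of vertices in its tree, plus one if the tree is marked. By ($*$), the set $C_d$ of vertices of weight at least $d$ is compact and saturated, and it is empty for large $d$.

Consider a tree $\Theta$ of weight exactly $d$, with vertices $a_1,\dots,a_s$. Take $a_1$ as its root, choosing $a_1\in B$ if $\Theta$ is marked. Let $\beta_i$ be the composition of the germs $\gamma_x$ along the path from $a_1$ to $a_i$. Represent the $\beta_i$ by diffeomorphisms with disjoint images, defined near a small closed ball $D$ about $a_1$, and put $S=C_d\cap D$.

By ($*$), if $D$ is small, the tree of any $b\in S$ is close to a subtree of $\Theta$, and it can be marked only if $\Theta$ is. Since its weight is at least $d$, that subtree is all of $\Theta$, and it is marked exactly when $\Theta$ is. Thus its vertices are the points $\beta_i(b)$, and its edge germs are those of the maps $\beta_{i'}\circ\beta_i^{-1}$ for adjacent $a_i,a_{i'}$. In the marked case its vertex in $B$ is $b$, because the other $a_i$ lie outside the closed set $B$.

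We call $\widehat S=\bigsqcup_i\beta_i(S)$ a \emph{piece}. It is compact and saturated, and $\Gamma(\widehat S)\cong S\times\Theta$. The same argument at each $a_i$ shows that $\widehat S$ is a neighborhood of $\{a_1,\dots,a_s\}$ in $C_d$.

\emph{Step 3: if $C'$ is solved and $\widehat S$ is a piece, then $C'\cup\widehat S$ is solved.} Trivialize $\mathcal T$ over $S\times\Theta$ by transporting from the root with $d\beta_i$ and $dj$. Then $\Phi$ becomes a map $S\times\Theta\to\Surj$. Over $A=S\cap C'$ it does not depend on the second coordinate, by (3). Contracting $\Theta$ to its root deforms $\Phi$ to a map $\Phi_0\colon S\to\Surj$ of the first coordinate alone. This homotopy is stationary over $A$ and at the root.

If $\Theta$ is marked, then $S\subset B$ and $\Phi_0=P$, and we set $h=P$. Otherwise we take $h$ from Lemma 4, applied to $\Phi_0$. In both cases $h=f$ near $A$, $|h-g|<\delta$ on $S$, and $dh|_S$ is homotopic to $\Phi_0$ relative to $A$.

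Define $f=h\circ\beta_i^{-1}$ near $\beta_i(S)$. By (3), this agrees with the old $f$ near $\beta_i(S)\cap C'=\beta_i(A)$. The extended $f$ satisfies (1)--(3) on $C'\cup\widehat S$. We have also obtained a homotopy of surjections from $\Phi$ to $Df$ over $\Gamma(C'\cup\widehat S)$, stationary over $\Gamma(C')$ and at the points of $B$. Extend it by the constant homotopy over $B\cap C$. Surjectivity is an open condition, so Borsuk's homotopy extension theorem extends it over $\Gamma$. The end of this homotopy is the required formal solution.

\emph{Step 4: induction.} Suppose that some solved set contains $C_{d+1}$. By Step 1 we may assume that it is a neighborhood of $C_{d+1}$ in $C$. The points of $C_d$ outside its interior form a compact set of vertices of weight exactly $d$. Cover them by finitely many pieces and apply Step 3 to each in turn. Then some solved set contains $C_d$. Descending to $C_1=C$ proves the lemma.
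\end{proof}

\subsubsection*{The target function}

\begin{lemma}
Some smooth compactly supported $f\colon\R^n\to\R^M$ has an $(n-1)$-witness.
\end{lemma}

\begin{proof}
Take $K$, $j$ and $Z$ from Lemmas 2 and 3. For $\delta>0$ put
\[
B=\{a\in\R^n:\operatorname{dist}(a,j(Z))\le3\delta\},\qquad
H=\{x\in K:\operatorname{dist}(j(x),j(Z))<\delta\}.
\]
Both sets are empty if $Z$ is empty. For small $\delta$, the set $B$ contains at most one vertex of each tree of $\mathcal G$. Otherwise, letting $\delta\to0$ in ($*$) would put two distinct points of $j(Z)$ in one tree. Fix such a $\delta$. For $x\in\overline H$ we have $j(x)\in B$, hence $j(\tau x)\notin B$. In particular $\overline H$ and $\tau\overline H$ are disjoint.

By ($*$), the space of trees of $\mathcal G$ is a compact Hausdorff quotient of $C$, and $B\cap C$ embeds in it as a closed set. Tietze's theorem gives a continuous $g\colon C\to\R^M$ that is constant on the trees of $\mathcal G$ and equals $P$ on $B\cap C$.

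Apply Lemma 5 with $K_0=K\setminus(H\cup\tau H)$. By (2), the resulting submersion extends by $P$ to a neighborhood of $C\cup B$. A cutoff makes it a smooth compactly supported function $f$ on $\R^n$, unchanged near $C\cup B$.

Let $\iota\colon\R^M\to\R^n$ be the coordinate inclusion, so that $P\iota$ is the identity. Define
\[
J(x)=\begin{cases}
j(x)+\iota\big(f(j(\tau x))-P(j(x))\big), & x\in H,\\
j(x), & x\in K\setminus H .
\end{cases}
\]
A point $x\in\overline H\setminus H$ lies in $K_0$, so $f(j(\tau x))=f(j(x))=P(j(x))$. Hence $J$ is continuous.

For $x\in K_0$, the first two conditions in \eqref{witness} follow from Lemma 3(i) and from (3). Now let $x\in H$. Then $g(j(\tau x))=g(j(x))=P(j(x))$, so (1) gives $|J(x)-j(x)|<\delta$. Thus $J(x)$ lies in the interior of $B$, while $J(\tau x)=j(\tau x)\notin B$. Moreover
\[
f(J(x))=P(J(x))=f(j(\tau x))=f(J(\tau x)).
\]
The case $x\in\tau H$ follows by symmetry. Finally $J(K)\subset C\cup B$, where $f$ is a submersion, so the third condition in \eqref{witness} holds.
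\end{proof}

We can now prove (b). If $M\ge2$, keep the first $m$ outputs of the function in Lemma 6 and apply Lemma 1 with $k=n-1$. If $M=1$, then $m=1$. The unit sphere is an $(n-1)$-witness for a cutoff of $|x|^2$, and Lemma 1 applies again. \qed

\subsection{Proof of Theorem 2}

Put $r=n-e$, a positive multiple of $M$. Lemma 6 gives $f_0\colon\R^r\to\R^M$ with an $(r-1)$-witness $J$. Then $(J,0)$ is an $(r-1)$-witness for
\[
\R^r\times\R^e\to\R^M\times\R^e,\qquad (x,z)\mapsto(f_0(x),z).
\]
Keep the first $m'=\min\{m,M+e\}$ outputs. If $m>e$, then $m'+r-1\ge n$, and Lemma 1 gives
\[
w(n,m)\ge w(n,m')\ge m'+r=n+\min\{m-e,M\}.
\]
If $m\le e$, the claim follows from $w(n,m)\ge w(n,1)=n+1$. \qed

\subsection{Proof of Theorem 3}

The case $m=1$ is part of Theorem 1. For $m\ge2$, put $c=\lfloor m/2\rfloor-1$ and $r=n-c\ge1$, and write the input as $(x,z)\in\R^r\times\R^c$. For a real polynomial $\pi$ of degree at most $c+1$ and for $i=1,\dots,r$, define numbers $\pi_{i,l}$ by
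\[
\frac{\pi(t)-\pi(i)}{t-i}=\sum_{l=0}^{c}\pi_{i,l}\,t^l .
\]
Set
\[
h_\pi(x,z)=\sum_{i=1}^r\pi(i)x_i^2+\sum_{i=1}^r x_i\Big(\pi_{i,0}(|x|^2-1)+\sum_{l=1}^c\pi_{i,l}z_l\Big).
\]
This depends linearly on $\pi$. Our target is
\[
f=(h_1,h_t,\dots,h_{t^{c+1}},z_1,\dots,z_c)\colon\R^n\to\R^{2c+2}.
\]

We claim that $J(u)=(u,0)$, for $u\in S^{r-1}$, is an $(r-1)$-witness. The first two conditions in \eqref{witness} are immediate. If the third fails at $u$, then for some $(\pi,\alpha)\ne0$ the function $h_\pi+\sum_l\alpha_lz_l$ is critical at both $(u,0)$ and $(-u,0)$. With $b_l=\sum_iu_i\pi_{i,l}$, its derivatives at these two points give
\[
\pm2\pi(i)u_i+2b_0u_i=0\quad(1\le i\le r),\qquad \pm b_l+\alpha_l=0\quad(1\le l\le c),
\]
for both signs. Hence $\alpha=0$, every $b_l$ is zero, and $\pi(i)u_i=0$ for every $i$. It follows that
\[
0=\sum_{l=0}^cb_lt^l=\sum_{i=1}^ru_i\,\frac{\pi(t)-\pi(i)}{t-i}=\pi(t)\sum_{i=1}^r\frac{u_i}{t-i}.
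\]
The last sum is a nonzero rational function because $u\ne0$. So $\pi=0$, a contradiction.

Since $(2c+2)+(r-1)\ge n$, Lemma 1 yields
\[
w(n,m)\ge w(n,2c+2)\ge2c+2+r=n+\lfloor m/2\rfloor+1 .
\]
For $m=2$ this matches the upper bound in Theorem 1(a). \qed

\end{document}
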